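# The Size of Semialgebraic Overapproximations for Time-Domain Constraints with Complex Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aangenent, Heemels, van de Molengraft, Henrion and Steinbuch convert time-domain constraints on closed loops with complex poles into linear matrix inequalities (LMIs). Their method encloses the spiral $(\cos\theta\tau,\sin\theta\tau,e^{-\tau})$ within $\varepsilon$ by a semialgebraic set. We study how small such an enclosure can be, for fixed $\theta$ and without auxiliary variables. Let $L=\ln(1/\varepsilon)$. For $K\ge L^{1/3}$, the least number of polynomials of degree at most $K$ is of order $1+K(\varepsilon^{-1/K^2}-1)$. For fixed $K$ and all but finitely many $\theta$, it is of order $\varepsilon^{-1/(K(K+2))}$. The least number of coefficients, counted densely, is of order $L^{3/2}$, while the original Fourier construction needs $\Omega(L^2)$. For a fixed admissible pole set containing five specified stable poles, and polynomially many constraints in $L$, the least degree of $\varepsilon$-accurate sums-of-squares certificates is of order $\sqrt{L/\ln L}$.

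**Keywords:** Linear systems; Constrained systems; Semialgebraic sets; LMIs; Lower bounds.

## 1 Introduction

A bound on overshoot or actuator amplitude must hold at infinitely many instants. To use it in controller synthesis, one needs a finite description, and the size of that description governs the cost of the design.

For distinct negative rational poles, Henrion, Tarbouriech and Kučera [2] obtained an exact LMI description by writing the response as a polynomial in one decaying exponential. Aangenent et al. [1] extended the method to complex poles. The response then becomes a polynomial on a transcendental spiral, which they enclose in semialgebraic regions built from Fourier approximations. They prove that any accuracy is attainable and observe that the number of regions can be traded against their degree [1, Remark 3.1]. They do not quantify this trade-off or bound the order of the LMI relaxation.

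Related work addresses other measures of difficulty. Deciding nonnegativity of a response is NP-hard when the order is part of the input [3]. The existence of semialgebraic invariants separating a trajectory from an unsafe set is studied in [4]. Small LMIs with auxiliary variables are known for the logarithm [5]. General degree bounds for sums-of-squares certificates [6, 7] have constants depending on the underlying set, which here changes with $\varepsilon$.

The closest results come from approximation theory. Yomdin [8] measures the complexity of a function by that of its semialgebraic approximants. Bombieri and Pila [9] exploit the fact that plane curves of degree $K$ have order $K^2$ parameters. Coman and Poletsky [10, 11] show that a normalized polynomial of degree $K$ can be as small as $\exp(-\Theta(K^2\ln K))$, and no smaller, on a fixed compact piece of suitable exponential curves. These estimates do not settle the present question. A small polynomial may also vanish far from the curve, and one polynomial may serve many turns of the spiral.

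This paper gives a lower bound for all enclosures and a construction that matches it in the cases below. Here $\theta$ is fixed and $L=\ln(1/\varepsilon)$. To our knowledge, no matching bounds were known.

| Quantity | Fourier construction of [1] | Optimum |
|---|---|---|
| Polynomials of fixed degree $K$ | $\Omega(\varepsilon^{-1/(2K+1)})$ | $\Theta(\varepsilon^{-1/(K(K+2))})$, for all but finitely many $\theta$ |
| Degree, given a budget of order $L$ polynomials | $\Omega(L)$ | $(1+o(1))\sqrt{2L/\ln L}$ |
| Coefficients, counted densely | $\Omega(L^2)$ | $\Theta(L^{3/2})$ |

Section 2 recalls the Fourier construction and establishes its limits. Section 3 contains the main results. Section 4 draws the consequences for the LMI relaxations, Section 5 works out an example, and Section 6 concludes.

## 2 Methodology involving Fourier approximations

Fix $\theta>0$ and put $T=2\pi/\theta$ and $r_0=\max\{1,\theta\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta$ and may change between occurrences. We assume that $\varepsilon$ is sufficiently small in terms of $\theta$. The imaginary unit is $j$, and $|E|$ is the Lebesgue measure of a set $E$.

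### 2.1 The spiral and its overapproximations

The spiral
$$\mathcal F=\{\gamma(\tau)\mid\tau\ge0\},\qquad \gamma(\tau)=(\cos\theta\tau,\sin\theta\tau,e^{-\tau}),$$
lies on the cylinder $\mathcal Z=\{(u,v,\lambda)\mid u^2+v^2=1\}$. We call the $\lambda$-direction vertical. A *region* is a subset of $\mathcal Z$ defined by finitely many polynomial inequalities $e_i\ge0$. Further equations are written as pairs of inequalities. The equation of $\mathcal Z$ is never counted.

**Definition 2.1** ([1]). An *$\varepsilon$-close overapproximation* is a finite union of regions that contains $\mathcal F$ and is contained in $\mathcal F+\{(0,0,\xi)\mid|\xi|\le\varepsilon\}$.

The construction in [1] uses breakpoints $0=\tau_0<\dots<\tau_N=L$ with gaps smaller than $T$. On $I_l=[\tau_l,\tau_{l+1})$ it finds a polynomial $\psi_l$ of degree $K_l$ with
$$|e^{-\tau}-\psi_l(\cos\theta\tau,\sin\theta\tau)|\le\varepsilon,\tag{1}$$
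and takes a strip around its graph. The last region is $0\le\lambda\le\varepsilon$.

### 2.2 Polynomials as time responses

After time scaling, the poles admitted in [1] lie in
$$\Lambda=\{-a+j\theta b\mid a,b\in\mathbb Z,\ a\ge0\}.$$
We always write $a,b$ for the coordinates of $z\in\Lambda$. Let $\Delta_K$ consist of the $(K+1)^2$ points with $a+|b|\le K$. They satisfy $|z|\le r_0K$. For $K\ge1$ put
$$D=K(K+2)=(K+1)^2-1.$$

The real polynomials of degree at most $K$, restricted to $\mathcal Z$, form the space $\mathcal P_K$ of functions
$$P(\cos\phi,\sin\phi,\lambda)=\sum_{z\in\Delta_K}c_z\lambda^ae^{jb\phi},\qquad c_{\bar z}=\overline{c_z}.$$
We use the norm $\|P\|^2=\sum|c_z|^2$. The *response* of $P$ is $y(\tau)=P(\gamma(\tau))=\sum c_ze^{z\tau}$, and its *poles* are the $z$ with $c_z\ne0$. By Cauchy–Schwarz,
$$|y^{(m)}(\tau)|\le(K+1)(r_0K)^m\|P\|\qquad(\tau\ge0).\tag{2}$$

The next estimates are of a standard type in the theory of exponential sums.

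**Lemma 2.1.** *Let $S\subseteq\Delta_K$ have $m$ points, and let $z\in S$.*

*(a) The Lagrange basis polynomial $\ell_z(\zeta)=\sum_i\ell_{zi}\zeta^i$ for the nodes $S$ satisfies $\sum_i|\ell_{zi}|(r_0K)^i\le e^{CK^2}$.*

*(b) If $y(\tau)=\sum_{z'\in S}c_{z'}e^{z'\tau}$, then $|c_z|\le e^{CK\sqrt m}\max_{0\le\tau\le m/(4K)}|y(\tau)|$.*

*Proof.* The $i$-th nearest other lattice point to $z$ is at distance at least $c\sqrt i$. Since $x\le e^x$,
$$\prod_{z'\in S\setminus\{z\}}\frac{16r_0K}{|z-z'|}\le\exp\sum_{i=1}^{m-1}\frac{CK}{\sqrt i}\le e^{CK\sqrt m}.\tag{3}$$
The sum in (a) is at most $\prod 2r_0K/|z-z'|$, and $m\le4K^2$. This gives (a).

For (b), put $h=1/(4r_0K)$. The nodes $e^{z'h}$ have modulus at most one, and $|e^{zh}-e^{z'h}|\ge h|z-z'|/2$ because $|zh|,|z'h|\le1/4$. Let $\sum_{i<m}\pi_i\xi^i$ be their Lagrange basis polynomial at $e^{zh}$. Then (3) bounds $\sum|\pi_i|$, and $c_z=\sum_i\pi_iy(ih)$. ∎

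We also use Nazarov's form of Turán's lemma.

**Theorem 2.1** ([12]). *There is an absolute constant $A\ge1$ with the following property. If $y(\tau)=\sum_{i=1}^mc_ie^{z_i\tau}$ with $c_i,z_i\in\mathbb C$, and $E$ is a subset of positive measure of an interval $I$, then*
$$\sup_I|y|\le e^{|I|\max_i|\operatorname{Re}z_i|}\left(\frac{A|I|}{|E|}\right)^{m-1}\sup_E|y|.$$

### 2.3 Limits of the Fourier construction

**Proposition 2.1.** *Any breakpoints and polynomials as in (1) satisfy $\sum_l(2K_l+1)\ge cL^2$. If all $K_l\le K$, then $N\ge cK(\varepsilon^{-1/(2K+1)}-1)$.*

*Proof.* The difference in (1) has at most $2K_l+2$ exponential terms. Its values at $\tau_l$ and $\tau_l+T$ differ by $(1-e^{-T})e^{-\tau_l}$. Theorem 2.1 on $[\tau_l,\tau_l+T]$ therefore gives $|I_l|\le Ce^{-(L-\tau_l)/(2K_l+1)}$. Summing over $\tau_l\le X$, where $X\le L/2$, yields
$$X\le C\sum_l e^{-(L-X)/(2K_l+1)}.$$
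For the first claim take $X=L/2$ and use $e^{-x}\le1/x$. For the second take $X=\min\{L/2,2K+1\}$ and use
$$e^x-1\le\min\{1,x\}e^x\qquad(x\ge0).\tag{4}$$
∎

## 3 Problem formulation: the smallest overapproximation

Definition 2.1 does not require the regions to be strips around graphs. We now allow arbitrary polynomials.

**Problem 3.1.** Determine the least total number $M(K,\varepsilon)$ of inequalities of degree at most $K$ that describe an $\varepsilon$-close overapproximation. Determine also the least *dense coefficient count* $\sum_i(K_i+1)^2$, where the degrees $K_i$ of the inequalities are unrestricted.

### 3.1 A lower bound for all overapproximations

We first bound the time during which a response can be small compared with its largest mode,
$$\nu(\tau)=\max_z|c_z|e^{-a\tau}.$$
Theorem 2.1 handles intervals of length $K$. A sharp result needs the same bound on intervals of length $K^2$. It holds because many different decay rates can be significant together on only a few subintervals.

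**Lemma 3.1.** *Let $0\ne P\in\mathcal P_K$, $0<\eta\le1/2$ and $E=\{\tau\in\mathbb R\mid|y(\tau)|\le\eta^D\nu(\tau)\}$. Then $|E\cap J|\le CK\eta$ for every interval $J$ of length $K^2$.*

*Proof.* Translating time preserves the class of responses, so take $J=[0,K^2]$. Divide it into the intervals $J_k=[kK,(k+1)K]$, $0\le k<K$.

Lemma 2.1(b) gives $\max_{J_k}|y|\ge e^{-CK^2}\nu(kK)$. Since $\nu$ is nonincreasing and $D\ge K^2$, Theorem 2.1 implies
$$|E\cap J_k|\le CK\eta.\tag{5}$$

*Quiet intervals.* Let $\alpha(\tau)$ be a value of $a$ attaining the maximum in $\nu(\tau)$. Since $\ln\nu$ is convex, $\alpha$ is nonincreasing, with values in $[0,K]$. For an integer $s\ge1$, call $J_k$ *$s$-quiet* if
$$\alpha_--\alpha_+\le K/s,\qquad\text{where }\alpha_-=\alpha((k-s)K),\quad\alpha_+=\alpha((k+1+s)K).$$
The sum of $\alpha_--\alpha_+$ over $k$ is at most $(2s+1)K$. Hence at most $3s^2$ intervals are not $s$-quiet.

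Suppose $J_k$ is $s$-quiet and $s_0\le s\le K$, where $s_0\ge3$ is a large constant. Let $S$ consist of the points of $\Delta_K$ with $\alpha_+-K/s<a<\alpha_-+K/s$. It has at most $(3K/s+1)(2K+1)\le12K^2/s$ points.

If $a\ge\alpha_-+K/s$, compare the mode $z$ with the dominant mode at time $(k-s)K$. If $a\le\alpha_+-K/s$, compare it with the dominant mode at time $(k+1+s)K$. In either case the rates differ by at least $K/s$, over a time of at least $sK$. Thus
$$|c_z|e^{-a\tau}\le e^{-K^2}\nu(\tau)\qquad(z\notin S,\ \tau\in J_k).\tag{6}$$

*A better bound on quiet intervals.* Divide $J_k$ into equal intervals of length $r\in[3K/s,6K/s]$. Let $I$ be one of them, and normalize $\nu$ to one at its left endpoint. Lemma 2.1(b), applied to the modes in $S$, and (6) give a constant $C_1$ with
$$\max_I|y|\ge e^{-C_1K^2/\sqrt s}-4K^2e^{-K^2}\ge\tfrac12e^{-C_1K^2/\sqrt s},$$
provided $s_0$ is large.

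Put $p=\lceil(C_1+6e^3r_0)K^2/\sqrt s\rceil$. Then $\max_I|y|\ge2e^{-p}$. By (2), the error on $I$ of polynomial interpolation of $y$ at any $p$ points of $I$ is at most
$$4K^2(r_0Kr)^p/p!\le4K^2e^{-2p}\le e^{-p}.$$

If $\mu=|E\cap I|>0$, choose $p$ points of this closed set with consecutive gaps at least $\mu/(p-1)$. On $I$, the absolute values of their Lagrange basis polynomials sum to at most
$$\left(\frac{r(p-1)}{\mu}\right)^{p-1}\frac{2^{p-1}}{(p-1)!}\le\left(\frac{2er}{\mu}\right)^p.$$
Therefore $2e^{-p}\le\eta^D(2er/\mu)^p+e^{-p}$, so $\mu\le2e^2r\eta^{D/p}$.

We have $D/p\ge c_0\sqrt s$ with $c_0>0$ independent of $s_0$. Enlarge $s_0$ so that $c_0\sqrt{s_0}\ge1$. Summing over $I$ and using $\eta\le1/2$ gives
$$|E\cap J_k|\le4e^2K\eta\,2^{-c_0\sqrt s}.\tag{7}$$

*Summation.* Label each $J_k$ by the largest $s\in[s_0,K]$ for which it is $s$-quiet. At most $3s_0^2$ intervals have no label, and (5) applies to them. At most $3(s+1)^2$ have label $s$: for $s<K$ they are not $(s+1)$-quiet, and there are only $K$ intervals altogether. Since $\sum_s(s+1)^22^{-c_0\sqrt s}$ converges, (7) completes the proof. ∎

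The lower bound holds under weaker hypotheses than Definition 2.1, which will be useful in Section 4.

**Theorem 3.1.** *Let $\mathcal F\subseteq\mathcal G\subseteq\mathcal Z$. Suppose that membership in $\mathcal G$ is determined by the signs of $M$ polynomials of degrees $K_i\le K$. Suppose also that every point of $\mathcal G$ with $0<\lambda\le1$ has Euclidean distance at most $\varepsilon$ from $\mathcal F$. Then*
$$M\ge cK\bigl(\varepsilon^{-1/(K(K+2))}-1\bigr),\qquad\sum_i(K_i+1)^2\ge cL^{3/2}.$$

*Proof.* Fix $0<X\le L/2$. For $\tau\in[0,X]$, let $V_\tau$ be the vertical segment of length $(3+T)\varepsilon$ with top $\gamma(\tau)$. The gap from $\gamma(\tau)$ to the next turn is at least $(1-e^{-T})\sqrt\varepsilon$, which exceeds twice this length. In particular, the segments are disjoint.

The bottom of $V_\tau$ is not in $\mathcal G$. Otherwise some $\gamma(\tau')$ with $\tau'\ge0$ would lie within $2\varepsilon$ of it. Comparing angles gives $|\tau'-\tau-kT|\le T\varepsilon/2$ for some integer $k$. Comparing heights then gives
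$$|e^{-\tau}-(3+T)\varepsilon-e^{-\tau-kT}|\le(2+T)\varepsilon.$$
This is impossible for $k\le0$, and the gap estimate excludes $k\ge1$.

So one of the polynomials has nonconstant sign on $V_\tau$. It has a zero there and does not vanish on the whole vertical line. For a given polynomial $P$ of degree at most $K$, let $E_P\subseteq[0,X]$ be the set of $\tau$ with these last two properties. We claim that
$$|E_P|\le CKe^{-(L-X)/D}.\tag{8}$$

Counting roots on vertical lines shows that each residue class modulo $T$ contains at most $K$ points of $E_P$. Hence $|E_P|\le TK$. Moreover, for $\tau\in E_P$, the mean value theorem on $V_\tau$ gives
$$|y(\tau)|\le(3+T)\varepsilon\cdot4K^3e^\tau\nu(\tau)\le\bigl(C_2e^{-(L-\tau)/D}\bigr)^D\nu(\tau).$$
Put $\eta=C_2e^{-(L-X)/D}$. If $\eta>1/2$, then $|E_P|\le TK$ proves (8). Otherwise apply Lemma 3.1 to the intervals $[X-(i+1)K^2,X-iK^2]$, $i\ge0$, with parameters $\eta e^{-iK^2/D}\le\eta e^{-i/3}$. Summing the geometric series proves (8).

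The sets $E_P$ cover $[0,X]$. Applying (8) to each nonconstant polynomial with its own degree gives
$$X\le C\sum_iK_i\exp\left(-\frac{L-X}{K_i(K_i+2)}\right).$$
For the first assertion, replace each $K_i$ by $K$, take $X=\min\{L/2,D\}$ and use (4). For the second, take $X=L/2$ and use $e^{-x}\le x^{-1/2}$. ∎

### 3.2 Overapproximation of many turns at once

To match Theorem 3.1, a bounded number of polynomials of degree $K$ must be able to enclose order $K$ turns. The zero set of one polynomial is unsuitable if it changes sign across the spiral, since the sign must change back on each horizontal circle. We therefore use common zeros.

Parametrize the cylinder near and between the turns by
$$x(t,\sigma)=(\cos\theta(t-\sigma),\sin\theta(t-\sigma),e^{-t}).$$
This map is $T$-periodic in $\sigma$, and $x(t,0)=\gamma(t)$.

Let $\mathcal I\subset\mathcal P_K$ consist of the polynomials whose response vanishes at zero to order at least $K^2$. Equivalently,
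$$\sum_zc_zz^i=0\qquad(0\le i<K^2).\tag{9}$$
By the Vandermonde determinant, $\dim\mathcal I=2K+1$. Let $\mathbf P(t,\sigma)\in\mathbb R^{2K+1}$ be the values at $x(t,\sigma)$ of an orthonormal basis of $\mathcal I$. Taylor's theorem and (2) give
$$|\mathbf P(t,0)|\le(Ct/K)^{K^2}\qquad(t\ge0).\tag{10}$$

These polynomials have no unwanted common zeros, in the following quantitative sense. The kernel in the proof is Kronecker's classical quasi-periodic function [13].

**Lemma 3.2.** *For $0\le t\le K$ and $|\sigma|\le T/2$, we have $|\mathbf P(t,\sigma)|\ge e^{-CK^2}|\sigma|$.*

*Proof.* Assume $\rho=|\sigma|>0$, and replace $\sigma$ by its representative in $(0,T)$. Then $\rho=\min\{\sigma,T-\sigma\}$. Put $\lambda=e^{-t}$, $\xi=e^{j\theta(t-\sigma)}$ and $\chi(z)=\lambda^a\xi^b$.

The chosen basis is also an orthonormal basis of the complex solutions of (9). Hence $d=|\mathbf P(t,\sigma)|$ is the norm of the functional $c\mapsto\sum c_z\chi(z)$ on these solutions. By duality, it is the $\ell^2(\Delta_K)$ distance from $\chi$ to the complex polynomials in $z$ of degree less than $K^2$. Choose such a polynomial $f$ with $|f-\chi|\le d$ on $\Delta_K$.

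Since $\chi(z-1)=\lambda\chi(z)$ and $\chi(z+j\theta)=\xi\chi(z)$, the polynomials
$$f_1(\zeta)=f(\zeta-1)-\lambda f(\zeta),\qquad f_2(\zeta)=f(\zeta+j\theta)-\xi f(\zeta)$$
are bounded by $2d$ at the $K^2$ points of $\Delta_{K-1}$. By Lemma 2.1(a), they are bounded by $e^{CK^2}d$ on the rectangle
$$\mathcal R=\{|\operatorname{Re}\zeta|\le1/2,\ |\operatorname{Im}\zeta|\le\theta/2\}.$$

Define
$$\Phi(\zeta)=Te^{-(t-\sigma)\zeta}\sum_{k\in\mathbb Z}\frac{e^{k\sigma}}{e^{T(\zeta+k)}-1}.$$
The series converges because $0<\sigma<T$. The only pole of $\Phi$ in $\mathcal R$ is a simple pole at zero, with residue one. Also,
$$\Phi(\zeta-1)=\lambda^{-1}\Phi(\zeta),\qquad\Phi(\zeta+j\theta)=\xi^{-1}\Phi(\zeta).$$
On $\partial\mathcal R$ the $k$-th denominator has modulus at least $c\max\{1,e^{Tk}\}$. Summing two geometric series gives $|\Phi|\le e^{CK}/\rho$ there.

Integrate $f\Phi$ around $\partial\mathcal R$. Its values on opposite vertical sides differ by $f_1(\zeta)\Phi(\zeta-1)$, and on opposite horizontal sides by $f_2(\zeta)\Phi(\zeta+j\theta)$. The residue theorem thus gives $|f(0)|\le e^{CK^2}d/\rho$. Since $\chi(0)=1$, we obtain $1\le d+e^{CK^2}d/\rho$. As $\rho\le T/2$, the lemma follows. ∎

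A random projection now reduces the $2K+1$ polynomials to three without raising the degree. Put $\rho_0=\min\{1,T\}/2$.

**Lemma 3.3.** *There is $c_1\in(0,1]$ such that for every $K$ there are $G_1,G_2,G_3\in\mathcal P_K$ with the following property. If $0<\rho\le\rho_0$ and $0\le t\le c_1K\rho^{1/K^2}$, then*
$$\max_i|G_i(x(t,0))|\le\rho,\qquad\max_i|G_i(x(t,\sigma))|>\rho\quad\text{for }\rho\le|\sigma|\le T/2.$$

*Proof.* On $[0,K]\times[-T/2,T/2]$, write
$$\mathbf P(t,\sigma)=\mathbf P(t,0)+\sigma\mathbf W(t,\sigma),\qquad\mathbf W(t,\sigma)=\int_0^1(\partial_\sigma\mathbf P)(t,r\sigma)\,dr.$$
The second derivatives of $\mathbf P$ are bounded by a polynomial in $K$. We can therefore choose $\Gamma=e^{CK^2}\ge12K$ so that:

- $\mathbf W$ is $\Gamma$-Lipschitz;
- $|\mathbf P(t,\sigma)|\ge2|\sigma|/\Gamma$, by Lemma 3.2;
- for $0<\kappa\le1$, every subset of the rectangle contains a $\kappa$-net of itself with at most $\Gamma/\kappa^2$ points.

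Take such a net of $U=\{|\mathbf W|\ge1/\Gamma\}$, with $\kappa=\Gamma^{-10}/32$. Let $g_1,g_2,g_3\in\mathbb R^{2K+1}$ be independent standard Gaussian vectors. By Markov's inequality, all three have norm at most $\Gamma$ with probability at least $3/4$.

At a net point, the probability that $\max_i|g_i\cdot\mathbf W|\le2\Gamma^2\kappa$ is at most $(2\Gamma^3\kappa)^3$. The sum over the net is at most $8\Gamma^{10}\kappa=1/4$. Hence some choice satisfies $|g_i|\le\Gamma$ and, by the Lipschitz bound,
$$\max_i|g_i\cdot\mathbf W|\ge\Gamma^2\kappa=\Gamma^{-8}/32\quad\text{on }U.$$

Let $G_i$ be the polynomial with values $96\Gamma^8g_i\cdot\mathbf P$. By (10), a sufficiently small $c_1$ ensures $|\mathbf P(t,0)|\le\rho/(96\Gamma^9)$ in the stated range. This proves the first inequality. If $|\sigma|\ge\rho$, it also gives $(t,\sigma)\in U$. Then $\max_i|G_i(x(t,\sigma))|\ge3|\sigma|-\rho>\rho$. ∎

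Let $\Sigma_\tau$ be the linear map that rotates $(u,v)$ by $-\theta\tau$ and multiplies $\lambda$ by $e^\tau$. It sends $x(t+\tau,\sigma)$ to $x(t,\sigma)$, so the same three polynomials serve the entire spiral.

**Algorithm 1.** Let $K$ and $\varepsilon$ be given.

**Step 1:** Choose $G_1,G_2,G_3$ as in Lemma 3.3.

**Step 2:** Starting at $\tau_0=0$, put $\rho_l=\rho_0\varepsilon e^{\tau_l}$ and $\tau_{l+1}=\tau_l+c_1K\rho_l^{1/K^2}$. Shorten any step that would pass $T/2$ or $L$ so that it ends there. Stop at $\tau_N=L$.

**Step 3:** For $l<N$, define
$$\mathcal F_l=\{x\in\mathcal Z\mid e^{-\tau_{l+1}}\le\lambda\le e^{-\tau_l},\ -\rho_l\le G_i(\Sigma_{\tau_l}x)\le\rho_l\ (i=1,2,3)\}.$$
If $\tau_{l+1}\le T/2$, add the inequality $v\ge0$.

**Step 4:** Return the union of these regions and $\mathcal F_N=\{x\in\mathcal Z\mid0\le\lambda\le\varepsilon\}$.

**Theorem 3.2.** *Algorithm 1 returns an $\varepsilon$-close overapproximation, also if shorter steps are used. For all $K\ge1$,*
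$$M(K,\varepsilon)\le C\bigl(1+K(\varepsilon^{-1/K^2}-1)\bigr).$$

*Proof.* By Lemma 3.3, $\mathcal F_l$ contains $\gamma([\tau_l,\tau_{l+1}])$. Each of its points is $x(t,\sigma)$ with $t\in[\tau_l,\tau_{l+1}]$ and $|\sigma|<\rho_l$.

We have $t-\sigma\ge0$. Otherwise $t<T/2$ and $-T/2<t-\sigma<0$, contradicting the added inequality $v\ge0$. So $\gamma(t-\sigma)$ belongs to $\mathcal F$. It lies on the same vertical line as $x(t,\sigma)$, at distance
$$e^{-t}|e^\sigma-1|\le2\rho_le^{-\tau_l}\le\varepsilon.$$
The last region contains the rest of the spiral. It is $\varepsilon$-close because every vertical line on $\mathcal Z$ meets $\mathcal F$ at a height in $(0,\varepsilon]$.

Each unshortened step has length at most $K$ and contributes at least $c_1\rho_0K/e$ to
$$\int_0^Le^{(L-\tau)/K^2}\,d\tau=K^2(\varepsilon^{-1/K^2}-1).$$
At most two steps are shortened, and each region uses at most nine inequalities. ∎

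**Corollary 3.1.** *For every fixed $\theta>0$:*

*(a) $M(K,\varepsilon)=\Theta\bigl(1+K(\varepsilon^{-1/K^2}-1)\bigr)$, uniformly for $K\ge L^{1/3}$.*

*(b) The least dense coefficient count is $\Theta(L^{3/2})$.*

*(c) For fixed $B>0$, the least $K$ with $M(K,\varepsilon)\le BL$ is $(1+o(1))\sqrt{2L/\ln L}$.*

*Proof.* For $K\ge L^{1/3}$, the exponents $L/K^2$ and $L/D$ differ by at most two and have ratio at most three. Theorems 3.1 and 3.2, together with $M\ge1$, give (a). For (b), combine Theorem 3.1 with Theorem 3.2 at $K=\lceil\sqrt L\rceil$.

If $K\sim\beta\sqrt{L/\ln L}$, then (a) gives $M=L^{1/2+1/\beta^2+o(1)}$. Since $M$ is nonincreasing in $K$, the threshold in (c) is $\beta=\sqrt2$. ∎

### 3.3 The exact exponent at fixed degree

At fixed degree the regions are short, and one polynomial with maximal contact can be used. Let $Q(s)=\prod_{z\in\Delta_K}(s-z)$, and let $P_*\in\mathcal P_K$ have coefficients $c_z=1/Q'(z)$. This is the classical Hermite construction of an exponential sum with a zero of maximal order. Its response is the impulse response of $1/Q(s)$, a convolution of $D+1$ exponentials of modulus at most one. Hence
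$$|P_*(\gamma(t))|\le t^D/D!\qquad(t\ge0).\tag{11}$$

**Theorem 3.3.** *Fix $K\ge1$. For all $\theta>0$ outside a finite set of algebraic numbers,*
$$M(K,\varepsilon)=\Theta\bigl(\varepsilon^{-1/(K(K+2))}\bigr),$$
*with constants depending on $K$ and $\theta$.*

*Proof.* Only the upper bound remains. Since $\sum zc_z=0$, the $\sigma$-derivative of $P_*(x(t,\sigma))$ at $(0,0)$ is $-w$, where
$$w=\sum_{z\in\Delta_K}\frac{a}{Q'(z)}.$$
This is a rational function of $\omega=j\theta$ with rational coefficients.

At $\omega=1/(2K-1)$, exactly two of the nodes $-a+\omega b$ coincide, namely those with $(a,b)=(0,-K)$ and $(1,K-1)$. The first contributes nothing to $w$. The second contributes a simple pole, and all other terms are regular. Thus $w$ is not identically zero, and it vanishes for only finitely many $\theta$, all algebraic.

Suppose $w\ne0$, and put $G=6P_*/|w|$. Choose $0<\sigma_0\le T/4$ such that $|\partial_\sigma G(x(t,\sigma))|\ge3$ for $|t|,|\sigma|\le2\sigma_0$. By (11), there is $c_*\in(0,\sigma_0]$ such that $|G(\gamma(t))|\le\rho$ whenever $\rho\le\rho_0$ and $0\le t\le c_*\rho^{1/D}$.

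For these $t$, the inequalities $u\ge\cos\theta\sigma_0$ and $|G|\le\rho$ hold at $\gamma(t)$. Conversely, a point of height $e^{-t}$ satisfying the first is $x(t,\sigma)$ with $|\sigma|\le2\sigma_0$. The second then forces $|\sigma|\le2\rho/3$.

Use these inequalities in place of those on the $G_i$ in Algorithm 1, with steps $c_*\rho_l^{1/D}$. The proof of Theorem 3.2 applies and gives $O\bigl(1+\int_0^Le^{(L-\tau)/D}d\tau\bigr)=O(\varepsilon^{-1/D})$ regions. ∎

## 4 Consequences for the control design procedure

In [1], the slack of a constraint is a polynomial $Y$ whose coefficients are affine in the Youla–Kučera parameter. On each region $\{e_i\ge0\}$, nonnegativity is enforced through an identity
$$Y=s_0+\sum_is_ie_i\quad\text{on }\mathcal Z,$$
with sums of squares $s_i$. We call this a *certificate of degree $K$* if $\deg s_0\le K$ and $\deg s_i+\deg e_i\le K$ for every nonzero $s_i$. Its existence is an LMI condition on the controller. For suitable regions, the required degree can be fixed in advance.

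**Theorem 4.1.** *For every integer $k\ge2$ there is an $\varepsilon$-close overapproximation with at most $C(1+L/k)\varepsilon^{-1/k^2}$ inequalities, of degree at most $6k$, with the following property. If $Y\in\mathcal P_k$, $\|Y\|\le1$ and $Y\ge0$ on $\mathcal F$, then $Y+\varepsilon$ has a certificate of degree $6k$ on every region.*

*Proof.* Put $m=k^2$, $n=(k+1)^2$ and $\varepsilon'=\varepsilon/n$. Run Algorithm 1 with degree $k$, accuracy $\varepsilon'$ and step length $h=c_2k(\varepsilon')^{1/m}$, where $c_2\le c_1\rho_0$ is a small constant. This gives the stated count. We will add at most three inequalities to each region. They hold on its part of the spiral, so $\varepsilon$-closeness is preserved.

We need two observations. First, for $F\in\mathcal P_k$,
$$n\|F\|^2-F^2\ \text{ has a certificate of degree }2k\text{ from }1-\lambda^2\ge0.\tag{12}$$
Indeed, let $\beta_i$ run through the orthonormal basis $\lambda^a$, $\sqrt2\lambda^a\cos b\phi$, $\sqrt2\lambda^a\sin b\phi$. By Lagrange's identity, $\|F\|^2\sum\beta_i^2-F^2$ is a sum of squares. Moreover, $n-\sum\beta_i^2$ is a sum of terms $1-\lambda^{2a}=(1-\lambda^2)\sum_{i<a}\lambda^{2i}$.

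Second, every real polynomial $f(t)=\sum_{i<m}\varphi_it^i$ has a *lift* $F\in\mathcal P_{k-1}$ with
$$F(\gamma(t))=f(t)+O(t^m),\qquad\|F\|\le e^{Ck^2}\max_ik^i|\varphi_i|.\tag{13}$$
To see this, take the Lagrange basis of $\Delta_{k-1}$ and put $c_z=\sum_i\ell_{zi}\,i!\,\varphi_i$. Then $\sum c_zz^i=i!\,\varphi_i$ for $i<m$. The norm bound follows from Lemma 2.1(a) and $i!\le k^{2i}$.

*Regions with $l<N$.* Change coordinates by $\Sigma_{\tau_l}$. The coefficients of $Y$ become $c_ze^{z\tau_l}$, so its hypotheses persist, and the arc lies in $\gamma([0,h])$.

Let $H$ be the lift of $t$. Let $R_1,R_2,\dots$ be an orthonormal basis of the elements of $\mathcal P_{3k}$ whose response is $O(t^m)$. By (2) and Taylor's theorem, the inequalities
$$1-\lambda^2\ge0,\qquad H+\delta\ge0,\qquad\delta^2-\sum_iR_i^2\ge0$$
hold on the arc for a suitable $\delta=(Ch/k)^m$. Add them to the region.

Let $q$ be the Taylor polynomial of $Y(\gamma(t))$ of degree $m-1$, plus $(k+1)(r_0kt)^m/m!$. By (2), $q\ge0$ on $[0,\infty)$. The Markov–Lukács theorem gives $q=f_1^2+tf_2^2$ with $\deg f_i\le m/2$.

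On $[k,2k]$ we have $f_i^2\le q\le e^{Ck^2}$. Interpolation at $m$ equally spaced points of this interval bounds the coefficients of $f_i(kt)$ by $e^{Ck^2}$. By (13), the lifts $F_i$ have norm at most $e^{Ck^2}$. Consequently,
$$R=Y-F_1^2-HF_2^2$$
lies in the span of the $R_i$ and satisfies $\|R\|\le r$ for some $r=e^{Ck^2}$. Now
$$Y+\delta(r+n\|F_2\|^2)=F_1^2+(H+\delta)F_2^2+\delta(n\|F_2\|^2-F_2^2)+(R+r\delta),$$
$$2r\delta(R+r\delta)=(R+r\delta)^2+r^2\Bigl(\delta^2-\sum R_i^2\Bigr)+\Bigl(r^2\sum R_i^2-R^2\Bigr).$$
The last bracket is a sum of squares. Together with (12), these identities give a certificate of degree $6k$. The constant added to $Y$ is at most $(Cc_2)^m\varepsilon'$, which is at most $\varepsilon$ for small $c_2$.

*The last region.* Add $(\varepsilon')^2-\lambda^2\ge0$ and $1-\lambda^2\ge0$. Write $Y=Y_0(u,v)+\lambda Y_1$, with $\|Y_1\|\le1$. The circle $\lambda=0$ lies in the closure of $\mathcal F$, so $Y_0\ge0$ on it. By the Fejér–Riesz theorem, $Y_0$ is a sum of squares of elements of $\mathcal P_k$. Finally,
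$$\lambda Y_1+\frac{(n+1)\varepsilon'}2=\frac{(\lambda+\varepsilon'Y_1)^2}{2\varepsilon'}+\frac{(\varepsilon')^2-\lambda^2}{2\varepsilon'}+\frac{\varepsilon'}2(n-Y_1^2).$$
Since $(n+1)\varepsilon'/2\le\varepsilon$, (12) finishes the proof. ∎

One might hope to lower the degree by abandoning Definition 2.1 and asking only for accuracy on the responses of one closed loop. Five stable poles already prevent this.

Call a cover of $\mathcal F$ by regions *$\varepsilon$-accurate at degree $K$* for a pole set $\Pi$ if the following holds. Whenever $Y$ has poles in $\Pi$, $\|Y\|\le1$ and $Y\ge0$ on $\mathcal F$, the polynomial $Y+\varepsilon$ has a certificate of degree $K$ on every region.

**Theorem 4.2.** *Fix $B\ge1$ and a finite set $\Pi\subset\Lambda$ containing $-1$, $-1\pm j\theta$, $-2$ and $-3$. Among covers with at most $L^B$ inequalities, the least degree at which $\varepsilon$-accuracy for $\Pi$ is possible is $\Theta(\sqrt{L/\ln L})$ as $\varepsilon\to0$.*

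*Proof.* For the upper bound, take $k=\lceil2\sqrt{L/\ln L}\rceil$ in Theorem 4.1. For small $\varepsilon$, we have $\Pi\subseteq\Delta_k$, and the number of inequalities is at most $CL^{3/4}\sqrt{\ln L}\le L$.

Conversely, suppose a cover is accurate at degree $K$. Delete the inequalities of higher degree, which no certificate uses, and let $\mathcal G$ be the resulting union. Take $x_0=(u_0,v_0,\lambda_0)\in\mathcal G$ with $0<\lambda_0\le1$. Its distance $d$ from $\mathcal F$ is at most $\lambda_0$. On $\mathcal Z$, consider
$$Y=\lambda(|x-x_0|^2-d^2)=\lambda\bigl(2-2uu_0-2vv_0+(\lambda-\lambda_0)^2-d^2\bigr).$$
This polynomial is nonnegative on $\mathcal F$, has poles among the five listed, and satisfies $\|Y\|\le4$. Accuracy gives $Y(x_0)\ge-4\varepsilon$, so $d^3\le\lambda_0d^2\le4\varepsilon$.

Theorem 3.1 now applies with accuracy $(4\varepsilon)^{1/3}$. It yields $L^B\ge c\bigl((4\varepsilon)^{-1/(3D)}-1\bigr)$, and hence $K(K+2)=\Omega(L/\ln L)$. ∎

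**Remark 4.1.**

- The upper bound uses Gram matrices of order $O(L/\ln L)$. By Proposition 2.1, the Fourier construction with $L^B$ regions has an inequality of degree $\Omega(L/\ln L)$. A dense relaxation that includes it has a Gram matrix of order $\Omega(L^2/\ln^2L)$.
- The lower bounds concern descriptions in $(u,v,\lambda)$ with fixed $\theta$. They do not cover LMIs built from other variables, or the option in [1] of decreasing $\theta$ while raising the degree of the response.
- The constants have not been optimized, and we make no claim about numerical conditioning.

## 5 Numerical example

Take $\theta=1$, as in the example of [1], and $K=2$. Then
$$Q(s)=s(s^2+1)(s^2+4)(s+1)(s^2+2s+2)(s+2),$$
and partial fractions give
$$G:=480P_*=30+16(u-v)-u^2+v^2-2uv-48\lambda-24\lambda v+3\lambda^2.$$
By (11), $|G(\gamma(t))|\le t^8/84$ for $t\ge0$. For $v\ge0$ and $\lambda\le1$,
$$\partial_\lambda G=-48-24v+6\lambda\le-42.$$
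In particular $w=-42/480\ne0$, so Theorem 3.3 applies. The optimal number of quadratic inequalities is of order $\varepsilon^{-1/8}$, while the Fourier construction needs $\Omega(\varepsilon^{-1/5})$.

The regions are explicit. For $h\le\pi$, restrict the angle to $[0,h]$ by one linear inequality, and impose $\lambda\le1$ and $|G|\le h^8/84$. This region contains $\gamma([0,h])$ and lies within vertical distance $2h^8/(84\cdot42)=h^8/1764$ of it. Moving it to start at $\tau_l$ multiplies the error by $e^{-\tau_l}$.

| Interval | $[0,1.4]$ | $[1.4,3]$ | $[3,3\pi/2]$ |
|---|---|---|---|
| Error bound | $0.0084$ | $0.0061$ | $0.0021$ |

Three copies of one quadratic and the final region therefore attain $\varepsilon=e^{-3\pi/2}\approx0.009$, the accuracy for which [1] uses two cubics and the final region.

## 6 Conclusions

For fixed $\theta$, the overapproximation step of [1] can be improved from $\Omega(L^2)$ coefficients to order $L^{3/2}$, and no further in the dense count. The trade-off between the number and the degree of the inequalities is determined up to constant factors for $K\ge L^{1/3}$, and for each fixed $K$ outside finitely many values of $\theta$. In the remaining cases, our bounds differ by having $K(K+2)$ or $K^2$ in the exponent. With polynomially many inequalities in $L$, certificates of degree $O(\sqrt{L/\ln L})$ suffice for every fixed pole set in $\Lambda$, and this degree is already necessary for one set of five stable poles.
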